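# A NONAUTONOMOUS ŁOJASIEWICZ–SIMON THEOREM AND PROX-PENALIZATION METHODS FOR ANALYTIC VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalization methods for nonconvex problems $\min\{\Phi(x):G(x)=0\}$ in infinite dimension. The data are real-analytic, the constraint is regular, and the Lagrangian satisfies a Palais–Smale and a Fredholm condition. The parameters are tame functions of time, such as expressions in powers, exponentials and logarithms. With $\Psi=\frac12\|G\|^2$, we consider the system

$$\dot x+\Phi'(x)+\beta(t)\Psi'(x)=0.$$

Every trajectory that has bounded energy and stays in a set where these assumptions hold has finite length. It converges strongly to a Karush–Kuhn–Tucker point, however slowly the tame function $\beta$ tends to infinity. The same holds for the diagonal prox-penalization algorithm, with bounded nonsummable steps and at most geometric growth of the penalty. It holds for the splitting version if, moreover, the steps vanish and $\nabla\Phi$ is Lipschitz on the ambient Hilbert space. Neither the Attouch–Czarnecki condition nor square summability of the steps is required. The argument extends Simon's convergence theorem to energies depending on tame parameters with no prescribed decay rate. We apply it, in dimension at most three, to semilinear heat and wave equations with sources such as $t^{-\alpha}g$, $\alpha>0$, and to the optimal control of a semilinear elliptic equation.

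*Key words and phrases.* Nonautonomous gradient systems; Łojasiewicz–Simon inequality; penalization; splitting methods; o-minimal structures; optimal control.

## INTRODUCTION

Let $\mathcal H$ and $\mathcal Z$ be real Hilbert spaces, and let $V$ be a Banach space continuously and densely embedded in $\mathcal H$. Given real-analytic maps $\Phi:V\to\mathbb R$ and $G:V\to\mathcal Z$, we consider the problem

$$\min\{\Phi(x):G(x)=0\}.\tag{1}$$

The constraint is replaced by the penalty $\Psi=\frac12\|G\|^2$, whose weight tends to infinity during the computation. We ask whether the resulting process converges to a single point when neither $\Phi$ nor $\Psi$ is convex. Two situations will guide us.

**1. Optimal control of a nonlinear equation.** Consider

$$\min\Big\{\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2:\ -\Delta y+y^3=u,\ \ y\in H_0^1(\Omega)\Big\}.\tag{2}$$

For a linear state equation, this problem is treated by penalization in [4, Attouch, Czarnecki and Peypouquet]. The cubic term destroys convexity, and with it the monotonicity of the distance to a solution on which that analysis rests. □

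**2. Slowly forced evolution equations.** Let $f$ be analytic and consider

$$u_t-\Delta u+f(u)=t^{-\alpha}g.\tag{3}$$

Bounded solutions converge if $g=0$, by [22, Simon]. They also converge if $\alpha>1$, by [18, Huang and Takáč] and [8, Chill and Jendoubi]. For $\alpha\le1$ the source is not integrable, and it can carry a solution along a continuum of equilibria. □

Both situations are governed by a time-dependent energy

$$E(x,t)=\Phi(x,\rho(t))+\beta(t)\Psi(x),\tag{4}$$

in which $\Phi$ may depend on a convergent finite-dimensional parameter $\rho(t)$. Writing $E'$ for the derivative in $x$, the associated dynamical system is

$$\dot x(t)+a(t)E'(x(t),t)=0,\qquad a(t)>0.\tag{5}$$

Its implicit discretization is the diagonal algorithm

$$x_n\in\operatorname*{argmin}_{x\in V}\Big\{E(x,n)+\frac1{2\lambda_n}\|x-x_{n-1}\|_{\mathcal H}^2\Big\}.\tag{6}$$

When $V=\mathcal H$, the two terms of the energy can be treated in turn:

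$$w_n=(I+\lambda_n\nabla\Phi)^{-1}x_{n-1},\qquad x_n\in\operatorname*{argmin}_{x\in\mathcal H}\Big\{\beta_n\Psi(x)+\frac1{2\lambda_n}\|x-w_n\|^2\Big\}.\tag{7}$$

For convex data, weak convergence of these processes is proved in [3, Attouch and Czarnecki] and [4] under a summability condition on the conjugate of $\Psi$. If $\Psi$ is half the squared distance to the feasible set, that condition reads $\sum\lambda_n/\beta_n<\infty$. The analysis of (7) also requires $\sum\lambda_n^2<\infty$. The Attouch–Czarnecki condition remains a standard hypothesis; see [6, Boţ, Chenchene, Csetnek and Hulett].

Without convexity, the main tool is the gradient inequality of [20, Łojasiewicz], extended to infinite dimension in [22] and to o-minimal functions in [19, Kurdyka]. For its use in algorithms see [1, Attouch and Bolte], [2, Attouch, Bolte and Svaiter], [21, Merlet and Pierre] and [16, Frankel, Garrigos and Peypouquet]. These works deal with a fixed energy, possibly subject to small errors. In [8, 18] a source $g(t)$ is such an error, and must satisfy $\int_t^\infty\|g\|^2=O(t^{-1-\delta})$ for some $\delta>0$. In the finite-dimensional penalty and Lagrangian schemes of [5, Bolte, Sabach and Teboulle] and [15, El Bourkhissi and Necoara], the penalty parameter is eventually constant. We do not know of an infinite-dimensional result that covers (3) for $\alpha\le1$ with a general analytic $f$, or (6) for nonconvex analytic data and slowly growing $\beta_n$.

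We replace the decay condition by tameness of the parameters, and let the desingularizing function depend on time. The energy (4) is singular as $\beta\to\infty$, but its Lagrangian is analytic at $1/\beta=0$. We therefore apply the Lyapunov–Schmidt reduction, as in [22] and [7, Chill], to the Lagrangian. Finitely many reductions suffice. They can be combined because the Lyapunov function depends only on time and on the value of the energy.

The finite-dimensional estimates of Section 1.3 build on two known ideas. One is the uniform bound on curves of least slope from [19] and [10, D'Acunto and Kurdyka]. The other is the bound on the speed of a moving tame set from [11, Daniilidis and Drusvyatskiy]. For recent length estimates in o-minimal structures, see also [12, Do, Jentzen and Kuckuck].

Our results fall into three types. We assume hypothesis **(H)** of Section 1.2: tame parameters, analytic data, a regular constraint, and Palais–Smale and Fredholm conditions on a set $\mathcal B$. We consider trajectories and sequences that stay in $\mathcal B$ with bounded energy.

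- **A.** If $a$ is tame and not integrable, trajectories of (5) have finite length in $\mathcal H$ and converge strongly to a Karush–Kuhn–Tucker (KKT) point (Theorem 2.4).
- **B.** The same holds for (6) if the steps are tame, bounded and nonsummable, and $\beta_{n+1}/\beta_n$ is bounded (Theorem 3.2).
- **C.** The same holds for (7) if, in addition, $\lambda_n\to0$, $\mathcal B$ is bounded and $\nabla\Phi$ is Lipschitz on $V=\mathcal H$ (Theorem 3.3).

For example, $\lambda_n=n^{-1/2}$ and $\beta_n=\log n$ are allowed, although they violate both summability conditions above. Our results do not cover the nonsmooth functions and general monotone operators of [4].

Section 1 contains the assumptions and the construction of the desingularizing function. Section 2 treats the continuous system and Section 3 the two algorithms. Section 4 gives the applications. Section 5 deals with computational errors and shows that tameness cannot be dropped.

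## 1. PRELIMINARIES

**1.1. Some facts of tame geometry.** A set or a function is *tame* if it is definable in the structure $\mathbb R_{\rm an,exp}$. This structure is generated by the exponential and by the restrictions of analytic functions to compact cubes. It is o-minimal [14, van den Dries and Miller]. The functions $t^\alpha$, $\log t$ and $e^t$ are tame. A sequence is tame if it consists of the values of a tame function at the integers. We use the following facts; see [13, van den Dries] for the first two.

- **(T1)** Tameness is preserved by algebraic operations, composition, limits, derivatives, suprema and infima. A tame family of nonempty sets has a tame selection.
- **(T2)** A tame function of one variable is $C^1$ and monotone on each of finitely many open intervals that cover its domain up to a finite set. In a tame family, the number of intervals is bounded.
- **(T3)** If the sets of a globally subanalytic family in $\mathbb R^2$ have finite area, that area is a polynomial in globally subanalytic functions of the parameter and their logarithms [9, Comte, Lion and Rolin]. In particular, it is tame.

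We call *gauge* a positive tame function that is integrable near $+\infty$. By (T2), the derivative of a bounded tame function is eventually dominated by a gauge. A gauge $\kappa$ is eventually nonincreasing, so $\sum\kappa(n)<\infty$. If $\{\lambda_n\}$ is positive, tame and nonsummable, then $\kappa(n)=o(\lambda_n)$, because the ratio has a limit. All statements about functions of $t$ concern sufficiently large $t$.

**1.2. Standing assumptions.** Let $X$ be a Banach space with continuous inclusions $\mathcal H\subset X\subset V^*$. The usual choices are $X=V^*$ and $X=\mathcal H$. Fix $c_X\ge1$ with $\|\cdot\|_X\le c_X\|\cdot\|_{\mathcal H}$. The function $\Phi$ is defined on $V\times\mathcal O$, where $\mathcal O\subset\mathbb R^m$ is open. The unconstrained case is $\mathcal Z=\{0\}$, in which $\beta$ plays no role.

Set $W=V\times\mathcal Z$ and $Y=X\times\mathcal Z$. For $z=(x,p)\in W$ and $\pi=(\rho,\varepsilon)\in\mathcal O\times\mathbb R$, define the Lagrangian

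$$\mathcal L(z,\pi)=\Phi(x,\rho)+\langle p,G(x)\rangle-\frac\varepsilon2\|p\|^2.$$

Its derivative in $z$ is

$$\mathcal L'(z,\pi)=\big(\Phi'(x,\rho)+G'(x)^*p,\ G(x)-\varepsilon p\big).$$

We write $\varepsilon(t)=1/\beta(t)$ and $\pi(t)=(\rho(t),\varepsilon(t))$. Hypothesis **(H)** consists of four conditions relative to a set $\mathcal B\subset V$.

- $(H_1)$ The functions $\rho$ and $\beta>0$ are tame, $\rho(t)\to\bar\rho\in\mathcal O$ and $\beta(t)\to+\infty$. We put $\bar\pi=(\bar\rho,0)$.
- $(H_2)$ $\mathcal L$ is analytic, and $\mathcal L'$ is analytic with values in $Y$.
- $(H_3)$ There is $c>0$ such that, for $x\in\mathcal B$, $p\in\mathcal Z$ and $\rho$ near $\bar\rho$,
$$|\Phi(x,\rho)|+\|\partial_\rho\Phi(x,\rho)\|\le c,\qquad\|p\|\le c\big(1+\|\Phi'(x,\rho)+G'(x)^*p\|_X\big).$$
- $(H_4)$ If $z_k\in\mathcal B\times\mathcal Z$, $\pi_k\to\bar\pi$ and $\mathcal L'(z_k,\pi_k)\to0$ in $Y$, then $\{z_k\}$ has a convergent subsequence in $W$. At every such limit $\bar z$, the Hessian $\mathcal L''(\bar z,\bar\pi):W\to Y$ is Fredholm of index zero.

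Let us comment on these conditions.

$(H_1)$: No rate of convergence is imposed.

$(H_3)$: The second inequality is a constraint qualification. It holds if $\Phi'$ is bounded on $\mathcal B$ and $\|G'(x)^*p\|_X\ge\gamma\|p\|$ there, for some $\gamma>0$.

$(H_4)$: The kernel of the Hessian is not assumed to be trivial, so critical points may be degenerate and nonisolated. Suppose that $\mathcal B$ is bounded, that $(H_2)$ and $(H_3)$ hold, and that $\mathcal L'(\cdot,\pi)\to\mathcal L'(\cdot,\bar\pi)$ uniformly on bounded sets as $\pi\to\bar\pi$. Then $(H_4)$ holds whenever

$$\mathcal L'(\cdot,\bar\pi)=\text{a linear isomorphism}+\text{a compact map}.\tag{8}$$

Here compact means that bounded sets have relatively compact images. The derivative of such a map is a compact operator.

A *KKT point* is a point $\bar x$ with $G(\bar x)=0$ and $\Phi'(\bar x,\bar\rho)+G'(\bar x)^*\bar p=0$ for some $\bar p$. A curve $x(\cdot)$ is *admissible* if, for some $R_0$ and almost every large $t$,

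$$x(t)\in\mathcal B,\qquad\beta(t)\|G(x(t))\|^2\le R_0.$$

By $(H_3)$, the second requirement means that the energy is bounded. Admissible sequences are defined likewise, with $\beta_n=\beta(n)$. For the algorithms we also assume

$$\mathbf{(G)}\qquad\{\lambda_n\}\text{ is positive, tame and bounded},\qquad\sum\lambda_n=+\infty,\qquad\sup_n\frac{\beta_{n+1}}{\beta_n}<+\infty.$$

**1.3. A tool for proving finite length.** Let $K\subset\mathbb R^k$ be a finite union of closed balls, and let $\Pi$ be a closed ball centered at $\bar\pi$. Let $\Gamma$ be analytic near $K\times\Pi$. Write $\Gamma_t(\xi)=\Gamma(\xi,\pi(t))$ and $\dot\Gamma_t=\partial_t\Gamma_t$, and set

$$s(\xi,v,t)=\big(\|\nabla\Gamma_t(\xi)\|^2+|v-\Gamma_t(\xi)|\big)^{1/2},\qquad\underline s(v,t)=\min_{\xi\in K}s(\xi,v,t).$$

Fix $R>0$. For a positive tame function $\zeta$ and $|v|\le R$, define

$$\varphi_\zeta(v,t)=\int_{-R}^v\frac{dw}{\sqrt{\zeta(t)^2+\underline s(w,t)^2}}.$$

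The function $\underline s^2$ is locally Lipschitz. Hence $\varphi_\zeta$ is locally Lipschitz and $\partial_v\varphi_\zeta$ is jointly continuous. For every $\xi\in K$,

$$\frac1{\zeta(t)+s(\xi,v,t)}\le\partial_v\varphi_\zeta(v,t)\le\frac1{\zeta(t)}.\tag{9}$$

**Lemma 1.1.** *The function $\varphi_\zeta$ is tame and bounded.*

*Proof.* The integrand is a globally subanalytic function of $w$, $\pi$ and the value of $\zeta$. Tameness follows from (T3) and (T1).

Choose a minimizer $\xi(w)$ in the definition of $\underline s(w,t)$, depending tamely on $(w,t)$. Put $d(w)=w-\Gamma_t(\xi(w))$. For fixed $t$ and all but finitely many $w$,

$$1=\langle\nabla\Gamma_t(\xi),\xi'\rangle+d'\le\underline s(w,t)\Big(\|\xi'\|+2\big|(\sqrt{|d|})'\big|\Big).$$

The integrand is therefore at most the last parenthesis. The coordinates of $\xi$ and the function $\sqrt{|d|}$ are uniformly bounded. By (T2) they have a uniformly bounded number of intervals of monotonicity. The integral is thus bounded independently of $t$. ∎

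The next lemma controls the motion of the level sets. It is essential that $\eta_0$ does not depend on $\zeta$, because we shall choose $\zeta$ in terms of $\eta_0$.

**Lemma 1.2.** *Let $\zeta_0$ be positive and tame. There is a gauge $\eta_0$ with the following property. For every tame $\zeta\ge\zeta_0$ there are a gauge $\eta_1$ and a time $t_1$ such that, if $v(\cdot)$ is locally absolutely continuous on a subinterval of $[t_1,\infty)$ with values in $[-R,R]$, then*

$$\frac d{dt}\varphi_\zeta(v(t),t)\le\partial_v\varphi_\zeta(v(t),t)\Big[\dot v(t)-\dot\Gamma_t(\xi)+\eta_0(t)\,s(\xi,v(t),t)\Big]+\eta_1(t)\tag{10}$$

*for almost every $t$ and every $\xi\in K$.*

*Proof.* Since $\varphi_\zeta$ is tame and locally Lipschitz, its right derivative $\partial_t^+\varphi_\zeta$ exists and is locally bounded. Put

$$D_\zeta(\xi,v,t)=\partial_t^+\varphi_\zeta(v,t)+\partial_v\varphi_\zeta(v,t)\,\dot\Gamma_t(\xi).$$

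Let $h_\zeta(t)=\varphi_\zeta(v(t),t)$. Wherever $v$ and $h_\zeta$ are differentiable, the continuity of $\partial_v\varphi_\zeta$ gives

$$\dot h_\zeta=D_\zeta+\partial_v\varphi_\zeta\cdot\big(\dot v-\dot\Gamma_t(\xi)\big).\tag{11}$$

It therefore suffices to prove that $D_\zeta\le\eta_0\,s\,\partial_v\varphi_\zeta+\eta_1$ on $K\times[-R,R]$.

Consider a tame curve $(\xi(t),v(t))$ in $K\times[-R,R]$, and let $d=v-\Gamma_t(\xi)$. Then

$$|\dot v-\dot\Gamma_t(\xi)|=|\langle\nabla\Gamma_t(\xi),\dot\xi\rangle+\dot d\,|\le s\,\ell,\qquad\ell=\|\dot\xi\|+2\Big|\frac d{dt}\sqrt{|d|}\Big|.\tag{12}$$

By (T2) and Lemma 1.1, both $\ell$ and $\dot h_\zeta$ are integrable near $+\infty$.

First define

$$\tilde\eta_0(t)=\sup_{\xi,v}\frac{|D_{\zeta_0}|}{1+s\,\partial_v\varphi_{\zeta_0}}.$$

This function is finite and tame. Select a tame curve along which the ratio is at least $\tilde\eta_0/2$. By (11) and (12), $\tilde\eta_0\le2(|\dot h_{\zeta_0}|+\ell)$. Hence $\eta_0=\tilde\eta_0+t^{-2}$ is a gauge.

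Now let $\zeta\ge\zeta_0$, and define

$$\tilde\eta_1(t)=\sup_{\xi,v}\big(D_\zeta-\eta_0\,s\,\partial_v\varphi_\zeta\big)_+.$$

Select a tame curve along which this positive part is at least $\tilde\eta_1/2$. On that curve, $\theta=\partial_v\varphi_\zeta/\partial_v\varphi_{\zeta_0}$ lies in $(0,1]$. Write (11) for both $\zeta$ and $\zeta_0$, and eliminate $\dot v-\dot\Gamma_t(\xi)$. We obtain

$$D_\zeta=\dot h_\zeta-\theta\dot h_{\zeta_0}+\theta D_{\zeta_0}\le|\dot h_\zeta|+|\dot h_{\zeta_0}|+\eta_0+\eta_0\,s\,\partial_v\varphi_\zeta.$$

Thus $\tilde\eta_1\le2(|\dot h_\zeta|+|\dot h_{\zeta_0}|+\eta_0)$, and we may take $\eta_1=\tilde\eta_1+t^{-2}$. ∎

## 2. PENALIZED DYNAMICS

The energy and the Lagrangian are linked as follows. If $z=(x,p)$ with $p=\beta(t)G(x)$, then

$$\mathcal L(z,\pi(t))=E(x,t),\qquad\mathcal L'(z,\pi(t))=(E'(x,t),0),\qquad\partial_\pi\mathcal L(z,\pi(t))\cdot\dot\pi(t)=\partial_tE(x,t).\tag{13}$$

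**2.1. Reduction to finite dimension.** We need a version of the Lyapunov–Schmidt reduction that also controls the derivative in the parameter.

**Lemma 2.1.** *Assume $(H_2)$. Let $\mathcal L'(\bar z,\bar\pi)=0$, and let $\mathcal L''(\bar z,\bar\pi)$ be Fredholm of index zero. There are a neighborhood $U$ of $\bar z$, closed finite-dimensional balls $K$ and $\Pi$, the latter centered at $\bar\pi$, a function $\Gamma$ analytic near $K\times\Pi$, and $C>0$, with the following property. For each $(z,\pi)\in U\times\Pi$ there is $\xi\in K$ such that, with $\sigma=\|\mathcal L'(z,\pi)\|_Y$,*

$$\|\nabla_\xi\Gamma(\xi,\pi)\|\le C\sigma,\qquad|\mathcal L(z,\pi)-\Gamma(\xi,\pi)|\le C\sigma^2,\qquad\|\partial_\pi\mathcal L(z,\pi)-\partial_\pi\Gamma(\xi,\pi)\|\le C\sigma.$$

*Proof.* Let $S=\mathcal L''(\bar z,\bar\pi)$, and let $b_1,\dots,b_k$ be a basis of its kernel. Since $Y$ separates the points of $W$, there are $e_i\in Y$ with $\langle e_i,b_j\rangle=\delta_{ij}$. By symmetry, the range of $S$ is contained in the annihilator of the kernel in $Y$. Both have codimension $k$, so they coincide. Consequently the map

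$$(z,\mu,\pi)\longmapsto\Big(\mathcal L'(z,\pi)-\sum_i\mu_ie_i,\ \ \big(\langle e_i,z-\bar z\rangle\big)_{i\le k},\ \ \pi\Big)$$

has an invertible derivative at $(\bar z,0,\bar\pi)$. It has an analytic, Lipschitz local inverse. Denote by $(\hat z,\hat\mu,\pi)$ the preimage of $(0,\xi,\pi)$, and set $\Gamma(\xi,\pi)=\mathcal L(\hat z,\pi)$. Since $\mathcal L'(\hat z,\pi)=\sum\hat\mu_ie_i$ and $\langle e_i,\hat z-\bar z\rangle=\xi_i$, we have

$$\nabla_\xi\Gamma=\hat\mu,\qquad\partial_\pi\Gamma=\partial_\pi\mathcal L(\hat z,\pi).$$

Given $(z,\pi)$ near $(\bar z,\bar\pi)$, take $\xi_i=\langle e_i,z-\bar z\rangle$. Then $(z,0,\pi)$ is the preimage of $(\mathcal L'(z,\pi),\xi,\pi)$, so

$$\|z-\hat z\|_W+\|\hat\mu\|\le C\sigma.$$

This gives the first estimate. The third follows because $\partial_\pi\mathcal L$ is locally Lipschitz. For the second, Taylor's formula at $z$ yields

$$|\mathcal L(\hat z,\pi)-\mathcal L(z,\pi)|\le C\sigma\|\hat z-z\|_W+C\|\hat z-z\|_W^2.\qquad∎$$

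We now combine these reductions and account for the points where the slope is not small. Below, $\kappa$ is any gauge satisfying

$$\kappa\ge\|\dot\rho\|+\Big|\frac d{dt}\sqrt\varepsilon\Big|.\tag{14}$$

Such gauges exist by $(H_1)$. Note that $\|\dot\pi\|\le\kappa$ for large $t$.

**Lemma 2.2.** *Assume* **(H)** *and let $R_0>0$. There are $K$, $\Pi$ and $\Gamma$ as in Section 1.3, and $C\ge1$, with the following property. Let $t$ be large, $x\in\mathcal B$, $\beta(t)\|G(x)\|^2\le R_0$ and $\sigma\ge\|E'(x,t)\|_X$. Then there is $\xi\in K$ such that*

i) $s(\xi,E(x,t),t)\le C\sigma$;

ii) $\partial_tE(x,t)\le\dot\Gamma_t(\xi)+C\kappa(t)\sigma$;

iii) *if* **(G)** *holds and $t=n$ is an integer,*
$$E(x,n+1)-E(x,n)\le\Gamma_{n+1}(\xi)-\Gamma_n(\xi)+C\kappa(n)\big(\sigma+\kappa(n)\big).$$

*Proof.* We may assume $\sigma=\|E'(x,t)\|_X$. Let $\Sigma$ be the set of limits described in $(H_4)$. A diagonal argument shows that $\Sigma$ is compact. Cover it by finitely many open sets $U_j$ given by Lemma 2.1, with a common ball $\Pi$. We take them small enough for $\partial_\pi^2\mathcal L$ to be bounded on each $U_j\times\Pi$. By $(H_4)$ there is $\delta>0$ such that

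$$z\in\mathcal B\times\mathcal Z,\quad\|\pi-\bar\pi\|\le\delta,\quad\|\mathcal L'(z,\pi)\|_Y\le\delta\quad\Longrightarrow\quad z\in\bigcup_jU_j.$$

After adding dummy variables and translating, we can regard the reduced functions as a single function $\Gamma$ on a union of disjoint balls in some $\mathbb R^k$. Add one more ball, on which $\Gamma$ is affine in $\xi$, has unit gradient, does not depend on $\pi$, and takes every value in $[-c-R_0,c+R_0]$. Call the union $K$.

Put $p=\beta(t)G(x)$ and $z=(x,p)$. In proving iii), write $\varepsilon=\varepsilon(n)$ and $\varepsilon_+=\varepsilon(n+1)$. For large $n$, the ratio $\varepsilon/\varepsilon_+$ is bounded and $0\le\sqrt\varepsilon-\sqrt{\varepsilon_+}\le\kappa(n)$.

Suppose first that $\sigma\le\delta$. Then $z$ belongs to some $U_j$, and $\|p\|\le c(1+\delta)$. Parts i) and ii) follow from (13) and Lemma 2.1. For iii), observe that

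$$E(x,n+1)=\mathcal L(z,\pi(n+1))+\frac{(\varepsilon-\varepsilon_+)^2}{2\varepsilon_+}\|p\|^2.$$

The last term is $O(\kappa(n)^2)$. Expand $\mathcal L(z,\cdot)$ and $\Gamma(\xi,\cdot)$ at $\pi(n)$. The first-order terms differ by $O(\kappa(n)\sigma)$, and both remainders are $O(\kappa(n)^2)$. This proves iii).

Suppose next that $\sigma>\delta$. Choose $\xi$ in the additional ball with $\Gamma_t(\xi)=E(x,t)$. Then $s=1\le\sigma/\delta$, which is i). The energy bound gives $\|p\|\le(R_0/\varepsilon(t))^{1/2}$, while $(H_3)$ gives $\|p\|\le c(1+\sigma)$. Hence $\|p\|^2\le C\varepsilon(t)^{-1/2}\sigma$. It follows that

$$\partial_tE(x,t)\le c\|\dot\rho\|+\tfrac12|\dot\varepsilon|\,\|p\|^2\le C\kappa(t)\sigma$$

and

$$E(x,n+1)-E(x,n)\le c\kappa(n)+\frac{\varepsilon}{2\varepsilon_+}(\varepsilon-\varepsilon_+)\|p\|^2\le C\kappa(n)\sigma.$$

Since $\Gamma_t(\xi)$ does not depend on $t$, these are ii) and iii). ∎

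**2.2. Finite length and strong convergence.** The central estimate only uses a descent inequality.

**Proposition 2.3.** *Assume* **(H)**. *Let $x(\cdot)$ be admissible, and suppose that $E(x(t),t)$ agrees almost everywhere with a locally absolutely continuous function $v(t)$. Let $a$ be positive and tame, let $\kappa$ be a gauge, and let $\sigma$ be measurable. If*

$$\|E'(x(t),t)\|_X\le\sigma(t),\qquad\dot v(t)\le\partial_tE(x(t),t)-a(t)\sigma(t)^2+\kappa(t)\sigma(t)\tag{15}$$

*for almost every large $t$, then $a\sigma$ is integrable near $+\infty$.*

*Proof.* Enlarge $\kappa$ so that (14) holds. Take $\Gamma$ and $C$ from Lemma 2.2, and let $R=c+R_0$. Apply Lemma 1.2 with $\zeta_0=\kappa/a$ to obtain $\eta_0$, and set

$$\omega=(C+1)\kappa+C\eta_0,\qquad\zeta=2\omega/a.$$

Then $\omega$ is a gauge and $\zeta\ge\zeta_0$. Put $h(t)=\varphi_\zeta(v(t),t)$. Using in (10) the point $\xi$ given by Lemma 2.2, we get

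$$\dot h\le\partial_v\varphi_\zeta\cdot\sigma(\omega-a\sigma)+\eta_1.$$

If $\sigma\ge\zeta$, then $\omega\le a\sigma/2$, and (9) gives $\sigma\,\partial_v\varphi_\zeta\ge1/(C+1)$. If $\sigma<\zeta$, then $\sigma\,\partial_v\varphi_\zeta\le1$ and $a\sigma\le2\omega$. In both cases,

$$\dot h+\frac{a\sigma}{2(C+1)}\le2\omega+\eta_1.$$

The right-hand side is integrable and $h\ge0$. The result follows by integration. ∎

We allow a perturbation in (5):

$$\dot x(t)+a(t)E'(x(t),t)=g(t)\in\mathcal H.\tag{16}$$

By a *trajectory* we mean a locally absolutely continuous curve in $\mathcal H$ that lies in $V$ and satisfies (16) almost everywhere, and along which the chain rule holds. That is, $E(x(t),t)$ agrees almost everywhere with a locally absolutely continuous function whose derivative is $\langle E',\dot x\rangle+\partial_tE$. This includes all solutions of class $C^1$ in $V$, as well as strong solutions of the parabolic equation of Section 4.1.

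**Theorem 2.4 (Type A).** *Assume* **(H)**. *Let $a$ be positive, tame and not integrable, and let $\|g\|_{\mathcal H}$ be dominated by a gauge. Then every admissible trajectory of (16) satisfies*

$$\int^{\infty}\|\dot x(t)\|_{\mathcal H}\,dt<+\infty$$

*and converges strongly in $\mathcal H$ to a KKT point.*

*Proof.* Put $\sigma=c_X\|E'\|_{\mathcal H}$. The chain rule gives (15), with $a/c_X^2$ in place of $a$. Proposition 2.3 shows that $a\sigma$ is integrable, and so is $\|\dot x\|_{\mathcal H}$. Thus $x(t)$ has a limit $\bar x$ in $\mathcal H$.

Since $a$ is not integrable, there are times $t_k\to\infty$ with $x(t_k)\in\mathcal B$ and $\sigma(t_k)\to0$. By (13) and $(H_4)$, a subsequence of $(x(t_k),\beta(t_k)G(x(t_k)))$ converges in $W$ to a zero of $\mathcal L'(\cdot,\bar\pi)$. Its first component must be $\bar x$. ∎

No constraint qualification is needed when the Fredholm property is carried by the penalty function itself. In the next statement $\Psi$ is any analytic function.

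**Corollary 2.5.** *Let $\beta$ be tame and tend to $+\infty$. Assume that the potential $\Psi+\rho\Phi$ satisfies $(H_2)$–$(H_4)$ on $\mathcal B$, with $\mathcal Z=\{0\}$ and $\bar\rho=0$. Then every trajectory of*

$$\dot x+\Phi'(x)+\beta(t)\Psi'(x)=0$$

*that stays in $\mathcal B$ has finite length in $\mathcal H$ and converges to a critical point $\bar x$ of $\Psi$. If $\Phi$ and $\Psi$ are convex, then $\bar x$ minimizes $\Phi$ over $\operatorname{argmin}\Psi$.*

*Proof.* Apply Theorem 2.4 with $E=\Psi+\Phi/\beta$ and $a=\beta$. Since $\beta\sigma$ is integrable, the times $t_k$ in its proof can be chosen with $\beta(t_k)\sigma(t_k)\to0$. In the convex case, each $u\in\operatorname{argmin}\Psi$ satisfies

$$\Phi(x(t_k))\le\Phi(u)+\beta(t_k)\sigma(t_k)\|x(t_k)-u\|_{\mathcal H}.$$

Pass to the limit along a subsequence that converges in $V$. ∎

## 3. PROX-PENALIZATION AND SPLITTING ALGORITHMS

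Both algorithms will be handled through the following discrete counterpart of Proposition 2.3.

**Lemma 3.1.** *Assume* **(H)** *and* **(G)**, *and let $\{x_n\}$ be admissible. Suppose that there are $\alpha>0$, a gauge $\kappa$ and numbers $\sigma_n$ such that, for large $n$,*

$$\|E'(x_n,n)\|_X\le\sigma_n,\qquad E(x_n,n)+\alpha\lambda_n\sigma_n^2\le E(x_{n-1},n)+\frac{\kappa(n)^2}{\lambda_n}.\tag{17}$$

*Then $\sum\lambda_n\sigma_n<+\infty$, and a subsequence of $\{x_n\}$ converges in $V$ to a KKT point.*

*Proof.* Write $\lambda_n=\lambda(n)$ with $\lambda$ tame. Decrease $\alpha$ so that $\alpha\le1$ and $\alpha\lambda\le1$, and enlarge $\kappa$ so that (14) holds. By admissibility and **(G)**, we can choose $R$ such that $|E(x_n,n)|$ and $|E(x_{n-1},n)|$ are at most $R-1$. Take $\Gamma$ and $C$ from Lemma 2.2, with $C$ so large that

$$\|\nabla\Gamma_t-\nabla\Gamma_n\|\le C\kappa(n)\quad\text{on }K,\qquad t\in[n,n+1].$$

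Apply Lemma 1.2 with $\zeta_0=\kappa/(\alpha\lambda)$, and set

$$\omega=C\kappa+2C\eta_0,\qquad\zeta=\frac{4\omega}{\alpha\lambda},\qquad\varphi=\varphi_\zeta,\qquad h_n=\varphi(E(x_{n-1},n),n).$$

Note that $\zeta\ge\zeta_0$ and $\zeta\ge\omega\ge\kappa$. Subscripts will denote values at $n$.

Fix a large $n$. Put $v_n=E(x_n,n)$ and $\tau=\sigma_n+\zeta_n$, and take $\xi$ from Lemma 2.2. The definition of $\zeta$ gives

$$\omega_n\tau\le\tfrac12\alpha\lambda_n\sigma_n^2\quad\text{if }\sigma_n\ge\zeta_n,\qquad\omega_n\tau\le2\omega_n\zeta_n\quad\text{otherwise}.\tag{18}$$

To pass from time $n$ to time $n+1$, define

$$v(t)=v_n+\Gamma_t(\xi)-\Gamma_n(\xi)+\omega_n\tau-2C\eta_0(n)\tau\,(t-n),\qquad t\in[n,n+1].$$

Since $\omega_n=o(\lambda_n)$, both $\omega_n\zeta_n$ and $\kappa_n^2/\lambda_n$ tend to zero. By (17) and (18), all the values at which we evaluate $\varphi$ therefore lie in $[-R,R]$.

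Part iii) of Lemma 2.2 gives $v(n+1)\ge E(x_n,n+1)$. Part i) gives

$$\|\nabla\Gamma_t(\xi)\|\le C\tau,\qquad|v(t)-\Gamma_t(\xi)|\le C^2\sigma_n^2+\omega_n\tau\le2C^2\tau^2,$$

so $s(\xi,v(t),t)\le2C\tau$. As $\eta_0$ is nonincreasing, the bracket in (10) is nonpositive. Integration over $[n,n+1]$ yields

$$h_{n+1}\le\varphi(v_n+\omega_n\tau,n)+\eta_1(n).$$

On the other hand, (17), (9) and the bound $\kappa_n^2/(\lambda_n\zeta_n)\le\omega_n$ give

$$h_n\ge\varphi(v_n+\alpha\lambda_n\sigma_n^2,n)-\omega_n.$$

Hence $h_{n+1}-h_n\le\Delta_n+\omega_n+\eta_1(n)$, where

$$\Delta_n=\varphi(v_n+\omega_n\tau,n)-\varphi(v_n+\alpha\lambda_n\sigma_n^2,n).$$

Suppose that $\sigma_n\ge\zeta_n$. For $w\in[v_n,v_n+\alpha\lambda_n\sigma_n^2]$ we have $s(\xi,w,n)\le2C\sigma_n$, and so $\partial_v\varphi(w,n)\ge1/(3C\sigma_n)$. By (18), $\Delta_n\le-\alpha\lambda_n\sigma_n/(6C)$.

If instead $\sigma_n<\zeta_n$, then (9) and (18) give $\Delta_n\le2\omega_n$, while $\alpha\lambda_n\sigma_n\le4\omega_n$.

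In both cases,

$$h_{n+1}-h_n+\frac{\alpha}{6C}\lambda_n\sigma_n\le4\omega_n+\eta_1(n).$$

Summation proves the first assertion. Since $\sum\lambda_n=+\infty$, we have $\liminf\sigma_n=0$. The second assertion follows from (13) and $(H_4)$. ∎

**3.1. The diagonal algorithm.** The minimizer in (6) need not be unique, and any choice is allowed.

**Theorem 3.2 (Type B).** *Assume* **(H)** *and* **(G)**. *Every admissible sequence satisfying (6) has $\sum\|x_n-x_{n-1}\|_{\mathcal H}<+\infty$ and converges strongly in $\mathcal H$ to a KKT point.*

*Proof.* Let $d_n=\|x_n-x_{n-1}\|_{\mathcal H}$. Minimality gives

$$E'(x_n,n)=-\frac{x_n-x_{n-1}}{\lambda_n},\qquad E(x_n,n)+\frac{d_n^2}{2\lambda_n}\le E(x_{n-1},n).$$

Thus (17) holds without error term, with $\sigma_n=c_Xd_n/\lambda_n$ and $\alpha=1/(2c_X^2)$. Apply Lemma 3.1. ∎

**3.2. The splitting algorithm.** We treat the step size as a parameter of the energy. The splitting then produces no error term, which is why square summability is not needed.

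**Theorem 3.3 (Type C).** *Let $V=X=\mathcal H$. Assume* **(H)** *and* **(G)**, *with $\mathcal B$ bounded and $\Phi$ independent of $\rho$. Suppose that $\nabla\Phi$ is Lipschitz with constant $\Lambda>0$, and that $\lambda_n\to0$. Then every admissible sequence satisfying (7) has $\sum\|x_n-x_{n-1}\|<+\infty$. Both $\{x_n\}$ and $\{w_n\}$ converge strongly to the same KKT point.*

*Proof.* For $|\lambda|<1/\Lambda$, the equation $w+\lambda\nabla\Phi(w)=x$ has a unique solution, which is analytic in $(x,\lambda)$ by the implicit function theorem. Define

$$\Phi^\lambda(x)=\Phi(w)+\frac\lambda2\|\nabla\Phi(w)\|^2.$$

For $\lambda>0$ this is the Moreau envelope. Differentiation gives

$$\nabla\Phi^\lambda(x)=\nabla\Phi(w),\qquad\partial_\lambda\Phi^\lambda(x)=-\tfrac12\|\nabla\Phi(w)\|^2.\tag{19}$$

Moreover $\Phi^0=\Phi$, and $\nabla\Phi^\lambda-\nabla\Phi=O(|\lambda|)$ uniformly on $\mathcal B$. Therefore **(H)** holds for the energy

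$$E(x,t)=\Phi^{\lambda(t)}(x)+\beta(t)\Psi(x),$$

with parameter $\rho=\lambda$.

For large $n$ we have $\lambda_n\Lambda\le1/3$. The Lipschitz constant of $\nabla\Phi^{\lambda_n}$ is then at most $\Lambda/(1-\lambda_n\Lambda)\le1/(2\lambda_n)$. Also $w_n=x_{n-1}-\lambda_n\nabla\Phi^{\lambda_n}(x_{n-1})$. Put $d_n=\|x_n-x_{n-1}\|$. Comparing $x_n$ with $x_{n-1}$ in (7), we obtain

$$\beta_n\Psi(x_n)+\langle\nabla\Phi^{\lambda_n}(x_{n-1}),x_n-x_{n-1}\rangle+\frac{d_n^2}{2\lambda_n}\le\beta_n\Psi(x_{n-1}).$$

The descent lemma for $\Phi^{\lambda_n}$ and the optimality condition in (7) now give

$$E(x_n,n)+\frac{d_n^2}{4\lambda_n}\le E(x_{n-1},n),\qquad\|E'(x_n,n)\|\le\frac{3d_n}{2\lambda_n}.$$

Thus (17) holds without error term, with $\sigma_n=3d_n/(2\lambda_n)$ and $\alpha=1/9$. Lemma 3.1 applies. Finally, $w_n-x_{n-1}=O(\lambda_n)$. ∎

## 4. EXAMPLES

Throughout this section $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded smooth domain, and boundary conditions are homogeneous Dirichlet. In the first two examples, $g_1,\dots,g_m\in L^2(\Omega)$, and $\rho_1,\dots,\rho_m$ are tame functions tending to zero.

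**4.1. A heat equation with a slowly decaying source.** Let $f:\mathbb R\to\mathbb R$ be real-analytic, and consider

$$u_t-\Delta u+f(u)=\sum_{k=1}^m\rho_k(t)g_k+g(t),\tag{20}$$

where $\|g(t)\|_{L^2}$ is dominated by a gauge. A strong solution belongs to $H^1_{\rm loc}(L^2)\cap L^2_{\rm loc}(H^2\cap H_0^1)$.

**Proposition 4.1.** *Every uniformly bounded global strong solution of (20) has finite length in $L^2(\Omega)$ and converges in $L^2(\Omega)$ to a solution of $-\Delta u+f(u)=0$.*

*Proof.* Take $V=H^2\cap H_0^1$, $X=\mathcal H=L^2$, $\mathcal Z=\{0\}$ and, with $F'=f$,

$$\Phi(u,\rho)=\int_\Omega\Big(\tfrac12|\nabla u|^2+F(u)-\sum_k\rho_kg_ku\Big).$$

Since $V\subset C(\overline\Omega)$, condition $(H_2)$ holds. Strong solutions satisfy the chain rule, and it gives $\frac d{dt}E\le\frac14\|g\|^2+C\|\dot\rho\|$. The energy is thus bounded above. Hence the solution lies, for almost every large $t$, in a set $\mathcal B\subset V$ that is bounded in $L^\infty\cap H_0^1$. On this set $(H_3)$ holds.

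Let $u_k\in\mathcal B$ and $-\Delta u_k+f(u_k)\to0$ in $L^2$. Along a subsequence, $u_k$ and $f(u_k)$ converge in $L^2$. By elliptic regularity, $u_k$ then converges in $V$. Finally, $-\Delta+f'(u):V\to L^2$ is Fredholm of index zero. So $(H_4)$ holds, and Theorem 2.4 applies. ∎

This covers (3) for every $\alpha>0$, and also sources such as $g_1/\log t$.

**4.2. A damped wave equation.** Let $f(u)=u^3-bu$ with $b\in\mathbb R$, and consider

$$u_{tt}+u_t-\Delta u+f(u)=\sum_{k=1}^m\rho_k(t)g_k.\tag{21}$$

**Proposition 4.2.** *Every global solution of (21) with $(u,u_t)$ continuous in $H_0^1\times L^2$ satisfies $\int^\infty\|u_t\|_{L^2}\,dt<\infty$. It converges in $L^2(\Omega)$ to a solution of $-\Delta u+f(u)=0$.*

*Proof.* Let $J(u,\rho)$ be the functional of Section 4.1, now defined on $H_0^1$, and put $w=u_t$. The energy identity reads

$$\frac d{dt}\Big(J+\tfrac12\|w\|^2\Big)=-\|w\|^2-\sum_k\dot\rho_k\langle g_k,u\rangle.$$

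Since $J$ is coercive and $\dot\rho$ is integrable, Gronwall's lemma shows that $(u,w)$ stays in a ball $\mathcal B$ of $V=\mathcal H=H_0^1\times L^2$.

Following [17, Haraux and Jendoubi], set $T=(-\Delta)^{-1}$ and

$$\Phi(u,w,\rho)=J(u,\rho)+\tfrac12\|w\|^2+\gamma\langle J'(u,\rho),Tw\rangle,\qquad\gamma>0.$$

This is a continuous polynomial, with derivative

$$\Phi'=\big(J'+\gamma w+\gamma f'(u)Tw,\ \ w+\gamma TJ'\big)\in H^{-1}\times L^2.$$

It differs from the isomorphism $(u,w)\mapsto(-\Delta u,w)$ by a compact map, because $H_0^1$ embeds compactly in $L^4$. By (8), hypothesis **(H)** holds with $\mathcal Z=\{0\}$.

Along the solution,

$$\frac d{dt}\Phi-\partial_t\Phi=-\|w\|^2+\gamma\Big(\|w\|^2+\int_\Omega f'(u)\,w\,Tw-\langle J',Tw\rangle-\|J'\|_{H^{-1}}^2\Big).$$

The integral is $O(\|w\|^2)$, since $f'(u)$ is bounded in $L^3$ and $T$ maps $L^2$ continuously into $L^6$. On $\mathcal B$ we also have

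$$\|\Phi'\|\le\sigma:=C\big(\|w\|+\|J'\|_{H^{-1}}\big).$$

For small $\gamma$, inequality (15) therefore holds with a constant $a>0$. By Proposition 2.3, $\sigma$ is integrable. So $u$ converges in $L^2$, and $J'\to0$ along a sequence of times. This identifies the limit. ∎

**4.3. Optimal control of a semilinear equation.** We return to (2), with $\nu>0$ and $y_d\in L^2(\Omega)$. Take $V=X=\mathcal H=H_0^1\times L^2$ and $\mathcal Z=H^{-1}$. Let $\Phi$ be the cost, and let

$$G(y,u)=-\Delta y+y^3-u.$$

The minimizers in (6) and (7) exist by coercivity and weak lower semicontinuity. In this example boundedness can be proved rather than assumed.

**Proposition 4.3.** *Let $\{\beta_n\}$ be positive, tame and tend to $+\infty$, and assume* **(G)**. *From any initial point, every sequence generated by (6) has finite length in $H_0^1\times L^2$. It converges strongly to a pair $(y,u)$ that satisfies, for some $q\in H_0^1$,*

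$$-\Delta y+y^3=u,\qquad-\Delta q+3y^2q=y_d-y,\qquad\nu u=q.$$

*The same holds for (7) if $\lambda_n\to0$.*

*Proof.* The data are continuous polynomials. Identify $p\in H^{-1}$ with $q=(-\Delta)^{-1}p\in H_0^1$. Testing $G'(y,u)^*p$ against $(q,0)$ gives

$$\|G'(y,u)^*p\|\ge\|p\|\tag{22}$$

at every point. Up to Riesz isomorphisms,

$$\mathcal L'(y,u,q,\bar\pi)=(-\Delta q,\ \nu u,\ -\Delta y)+(y-y_d+3y^2q,\ -q,\ y^3-u).$$

This has the form (8). Hence **(H)** holds on every bounded set, and it remains to prove admissibility.

Let $\Phi_n=\Phi$ for (6) and $\Phi_n=\Phi^{\lambda_n}$ for (7), and put $E_n=\Phi_n+\beta_n\Psi$. The proofs of Theorems 3.2 and 3.3 give (17) for large $n$, without error term and without using admissibility.

Since $\Phi\ge0$ has a $\Lambda$-Lipschitz gradient, $\|\nabla\Phi\|^2\le2\Lambda\Phi$. By (19), for $0\le\lambda\le1/(3\Lambda)$,

$$\|\nabla\Phi^\lambda\|^2\le2\Lambda\Phi^\lambda,\qquad|\partial_\lambda\Phi^\lambda|\le\Lambda\Phi^\lambda.\tag{23}$$

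With $p_n=\beta_nG(x_n)$, inequalities (22) and (23) yield $\|p_n\|^2\le2\sigma_n^2+4\Lambda E_n(x_n)$. The sequence

$$\delta_n=|\lambda_{n+1}-\lambda_n|+|\beta_{n+1}^{-1}-\beta_n^{-1}|$$

is tame and summable, so $\delta_n=o(\lambda_n)$. Using **(G)** and (17), we obtain for large $n$

$$E_{n+1}(x_n)\le(1+C\delta_n)E_n(x_n)+C\delta_n\sigma_n^2\le(1+C\delta_n)E_n(x_{n-1}).$$

The energies are therefore bounded, and by (23) so is $\Phi(x_n)$. Writing $x_n=(y_n,u_n)$, we see that $u_n$ is bounded in $L^2$ and $G(x_n)$ is bounded in $H^{-1}$. Testing $-\Delta y_n+y_n^3=u_n+G(x_n)$ against $y_n$ bounds $y_n$ in $H_0^1$. The sequence is admissible, and Theorems 3.2 and 3.3 apply. ∎

## 5. STABILITY AND ROBUSTNESS

**5.1. Inexact computation of the iterates.** The subproblems in (6) are nonconvex, but it is not necessary to solve them globally. Approximate stationarity and approximate descent suffice. Let $\kappa$ be a gauge, for instance $\kappa(t)=1/(t\log^2t)$, and suppose that

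$$\|\lambda_nE'(x_n,n)+x_n-x_{n-1}\|_X\le\kappa(n),\qquad E(x_n,n)+\frac{\|x_n-x_{n-1}\|_{\mathcal H}^2}{2\lambda_n}\le E(x_{n-1},n)+\frac{\kappa(n)^2}{\lambda_n}.\tag{24}$$

**Proposition 5.1.** *Under* **(H)** *and* **(G)**, *the conclusions of Theorem 3.2 hold for every admissible sequence satisfying (24).*

*Proof.* Let $d_n=\|x_n-x_{n-1}\|_{\mathcal H}$ and $\sigma_n=(c_Xd_n+\kappa(n))/\lambda_n$. Then

$$\lambda_n\sigma_n^2\le\frac{2\big(c_X^2d_n^2+\kappa(n)^2\big)}{\lambda_n}.$$

Thus (17) holds with $\alpha=1/(4c_X^2)$ and the gauge $2\kappa$. Apply Lemma 3.1. ∎

**5.2. The role of tameness.** Take $\mathcal H=\mathbb R^2$, $\mathcal Z=\{0\}$, $a=1$ and

$$\Phi(x,\rho)=\tfrac14(\|x\|^2-1)^2-\langle\rho,x\rangle.$$

The curve $x(t)=(\cos\log t,\sin\log t)$ solves (5) for $\rho(t)=\dot x(t)$. Conditions $(H_2)$–$(H_4)$ hold on the unit ball, and

$$\|\rho(t)\|=\frac1t,\qquad\|\dot\rho(t)\|=\frac{\sqrt2}{t^2}.$$

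Yet every point of the unit circle is a cluster point of $x(t)$. Tameness therefore cannot be replaced by bounded variation of the parameter, even together with decay of order $1/t$. By contrast, Theorem 2.4 gives convergence of all bounded trajectories of this potential for every tame $\rho(t)\to0$, however slow its decay.
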